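\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{microtype}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newcommand{\uni}{\mathcal{X}}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\scx}{\mathrm{sc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1.}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title{The Limits of Factorization Norms:\\ Gap-ETH Hardness of Approximating\\ Private Sample Complexity in Mean Squared Error}
\author{Claude}
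\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factorization norms give efficiently computable characterizations of the cost of answering linear queries privately, both in the non-interactive local model and in the high-accuracy regime of the central model. Assuming the randomized Gap Exponential Time Hypothesis, we show that no efficiently computable quantity does this at all accuracies for central $(\eps,\delta)$-differential privacy with $\ell_2^2$ error. Consider $k$ counting queries on a universe $\uni$, given as an explicit matrix, with $\eps\le 1$ constant and, for example, $\delta=k^{-2}$. For every $\eta>0$:
\begin{itemize}
\item The sample complexity cannot be approximated in polynomial time within a factor of $k^{1/2-\eta}$, or of $(\log|\uni|)^{1/2-\eta}$, even allowing a factor of $k^{o(1)}$ in the accuracy. The exponent is optimal, since the Gaussian mechanism gives a factor of $\widetilde O(\sqrt k)$.
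\item The optimal error on datasets of size $n$ cannot be approximated in polynomial time within a factor of $k^{o(1)}$, even if $n\ge k^{1-\eta}$. For $n\ge k/\eps$, a polylogarithmic factor is known.
\end{itemize}
These results concern computing the optimal error. They do not exclude an efficient mechanism that attains it without certifying it.
\end{abstract}

\section{Introduction}

Differential privacy~\cite{DMNS06} protects the individuals in a dataset at some cost in accuracy. For \emph{linear queries}, which include histograms, CDFs and marginals, the worst-case cost is well understood~\cite{BUV14,LT24}. A particular workload can be far cheaper than the worst case, and a long line of work seeks to read its cost off the workload itself~\cite{HT10,BDKT12,NTZ13,Nik15,BBNS19,ENU20}.

Edmonds, Nikolov, and Ullman~\cite{ENU20} gave two such characterizations. In the non-interactive local model, the sample complexity is governed by the approximate $\gamma_2$ norm of the workload matrix, up to polylogarithmic factors in the number of queries and the accuracy. In the central model with $\ell_2^2$ error, it is governed by the related norm $\gamma_F$, but only when the required error is below a threshold that depends on the workload. Both norms are values of semidefinite programs. Above the threshold, as those authors point out, the known characterizations lose either a power of the accuracy or a power of $\log|\uni|$, where $\uni$ is the data universe. The latter can be polynomial in the number of queries. This leaves the following question.
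\begin{quotation}
\noindent\emph{Does some efficiently computable quantity determine the central-model sample complexity of every workload at every accuracy, up to factors polylogarithmic in the number of queries and the accuracy?}
\end{quotation}

For approximate differential privacy and $\ell_2^2$ error, we show that the answer is no, assuming the randomized Gap Exponential Time Hypothesis (Gap-ETH).
\begin{enumerate}
\item We determine the best exponent with which the sample complexity of $k$ queries can be approximated in polynomial time. It is $1/2$, the exponent of the trivial approximation.
\item We show that the optimal error remains hard to approximate for datasets of size $k^{1-\eta}$, just short of the size at which factorization mechanisms are known to be nearly optimal.
\end{enumerate}

\subsection{Background: Linear Queries and Known Approximations}

\mypar{Linear Queries} A workload of $k$ queries is a matrix $W\in\R^{k\times\uni}$. On a dataset of $n$ points with histogram $h$, its answers are $Wh/n$. We call $W$ a workload of \emph{counting queries} if its entries are $\pm1$. This differs from the $\{0,1\}$ convention by an affine map.

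\mypar{Error and Sample Complexity} The $\ell_2^2$ error of a mechanism is its root mean squared error per query, on the worst dataset. We write $\err_{\eps,\delta}(W,n)$ for the optimal error under $(\eps,\delta)$-differential privacy, and $\scx_{\eps,\delta}(W,\alpha)$ for the least $n$ at which it is at most $\alpha$.

\mypar{Known Approximations} Let $\mathrm{diam}(W)$ be the largest root mean square distance between two columns. When $\alpha/\mathrm{diam}(W)$ and $\delta/\eps$ are below a small constant, group privacy and the Gaussian mechanism give
\begin{equation}\label{eq:trivial}
\Omega\Big(\frac{\mathrm{diam}(W)}{\eps\alpha}\Big)\le \scx_{\eps,\delta}(W,\alpha)\le O\Big(\frac{\mathrm{diam}(W)\sqrt{k\log(1/\delta)}}{\eps\alpha}\Big).
\end{equation}
So a factor of $O(\sqrt{k\log(1/\delta)})$ is trivial. For counting queries, the projection mechanism~\cite{NTZ13} also gives
\begin{equation}\label{eq:projection}
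\scx_{\eps,\delta}(W,\alpha)=O\Big(\frac{\sqrt{\log|\uni|\log(1/\delta)}}{\eps\alpha^2}\Big).
\end{equation}
Nikolov, Talwar, and Zhang~\cite{NTZ13} approximate the optimal error in polynomial time within $\mathrm{polylog}(k,1/\delta)$ when $n\ge k/\eps$. For all $n$, Nikolov~\cite{Nik15} obtains a factor of $O(\log n\cdot(\log|\uni|\log(1/\delta))^{1/4})$.

Lyu and Talwar~\cite{LT24} showed that the remaining gap is not merely a weakness of the lower bounds. For random queries, the sample complexity drops abruptly as $\alpha$ rises past about $\sqrt{\log|\uni|/k}$, because a sparse histogram then becomes accurate. They left open which geometric properties of a workload determine its sample complexity at low accuracy.

\subsection{Our Results}

Throughout this subsection $\eps\in(0,1]$ is a constant, and $\delta=\delta(k)$ is an efficiently computable function with $\delta\le\eps/k$ and $\log(1/\delta)=k^{o(1)}$. Algorithms may be randomized and receive the whole matrix $W$. In particular, polynomial time means polynomial in $|\uni|$.

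\subsubsection{Sample Complexity}

Our main result says that very easy workloads cannot be told apart from the hardest ones.

\begin{theorem}[Informal]\label{thm:informal}
Assume randomized Gap-ETH, and let $b=\ln|\uni|$. For every $\eta>0$ and every polynomial time bound there is $c>0$ such that no algorithm within that bound, given counting queries $W$ and an accuracy $\alpha$, distinguishes
\[
\scx_{\eps,\delta}(W,\alpha b^{-c})\le \frac{b^{\eta}}{\eps\alpha^2}
\qquad\text{from}\qquad
\scx_{\eps,\delta}(W,\alpha)\ge \frac{b^{1/2-\eta}}{\eps\alpha^2}.
\]
This holds even when $k\le b^{1+\eta}$ and $\alpha\ge b^{-\eta}$.
\end{theorem}

In the second case the workload nearly meets the worst-case bound~\eqref{eq:projection}. In the first case it needs almost a factor of $\sqrt{\log|\uni|}$ fewer samples, even at polynomially better accuracy. The formal version, Theorem~\ref{thm:main}, also covers accuracies near any fixed inverse power of $b$.

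The local-model characterization of~\cite{ENU20} compares sample complexities at two nearby accuracies. We allow the same freedom. An algorithm approximates the sample complexity with \emph{ratio} $R$ and \emph{slack} $\Lambda$ if it outputs a number $s$ with
\[
\scx_{\eps,\delta}(W,\Lambda\alpha)\le s\le R\cdot \scx_{\eps,\delta}(W,\alpha).
\]

\begin{corollary}[Sample complexity]\label{cor:sc}
Assume randomized Gap-ETH. For every $\eta>0$, no polynomial-time algorithm approximates the $\ell_2^2$ sample complexity of counting queries with ratio $k^{1/2-\eta}$ and slack $k^{o(1)}$. The same holds with ratio $(\log|\uni|)^{1/2-\eta}$.
\end{corollary}

By~\eqref{eq:trivial}, the exponent of $k$ cannot be increased. Thus no efficiently computable function of the workload, whether a factorization norm or anything else, improves on the trivial ratio by a power of $k$.

\subsubsection{The Boundary of the High-Accuracy Regime}

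One might hope that hardness is confined to very small datasets. It extends almost to the point where the approximation of~\cite{NTZ13} takes over.

\begin{corollary}[Optimal error]\label{cor:err}
Assume randomized Gap-ETH. For every $\eta>0$, no polynomial-time algorithm approximates $\err_{\eps,\delta}(W,n)$ for counting queries within a factor of $k^{o(1)}$, even if $n\ge k^{1-\eta}$.
\end{corollary}

\begin{corollary}[$\ell_p$ error]\label{cor:lp}
Assume randomized Gap-ETH, and fix $1\le p<\infty$. No polynomial-time algorithm approximates the optimal $\ell_p$ error of real-valued workloads within a factor of $k^{o(1)}$.
\end{corollary}

\begin{remark}
The results are conditional, and they say nothing about $\ell_\infty$ error or about pure or concentrated differential privacy. They also leave open whether an efficient mechanism can be nearly optimal on every workload. They do imply that such a mechanism cannot come with an efficiently computable and nearly tight error guarantee.
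\end{remark}

Earlier hardness results are of two other kinds. The cryptographic lower bounds of~\cite{DNRRV09,Ull13} apply to mechanisms that run in time polynomial in $\log|\uni|$, whereas our algorithms may inspect every column. The VC dimension of an explicit matrix is hard to approximate~\cite{MR17a,Man23}, but it is at most $\log_2 k$, so this is consistent with a characterization up to $\mathrm{polylog}(k)$.

\subsection{Techniques}

\mypar{From privacy to caps} Start with any workload $U$, with columns $u_x$. Give each $x$ a random \emph{tag} $z_x\in\{\pm1\}^D$, and replace its column by $u_x\otimes z_x$. Suppose $U$ has a \emph{cap}, meaning exponentially many columns that all have correlation $\lambda$ with one direction. Projecting onto that direction exposes the mean of the tags, and a fingerprinting argument shows that this mean is expensive to release. Suppose instead that every moderately large set of columns of $U$ is nearly uncorrelated. Then rare universe elements contribute little to the answers, and a sparse histogram is accurate.

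When all columns of $U$ are equal, the tagged workload is a random one, and these two arguments give the two sides of the jump found in~\cite{LT24}. We follow that paper in using exponential tilts and sparse histograms. The new point is that $U$ controls \emph{where} the jump occurs.

\mypar{From cuts to caps} It remains to show that caps are hard to detect. Given a graph on $N$ vertices, we sample $e^{\kappa N}$ uniformly random points of $\{\pm1\}^N$, where $\kappa$ is a small constant. We measure length by a slight perturbation of the Euclidean norm by the Laplacian of the graph. The mean of a large subset of the points must lie in an entropy ball. The longest vectors in this ball are multiples of sign vectors, and the perturbation favors those that are large cuts. A gap in the maximum cut therefore becomes a constant-factor gap in the length of subset means. Since $\kappa$ is arbitrarily small, any polynomial-time algorithm on this universe is fast enough to contradict Gap-ETH.

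We make the gap polynomial by a tensor power of logarithmic degree, as is done for hypercontractive norms~\cite{BBHKSZ12}. Soundness does not tensorize automatically here, because a few strongly correlated pairs could dominate. We show that such pairs form a graph with no large biclique and apply the K\H{o}v\'ari--S\'os--Tur\'an theorem. Excluded bicliques play a similar role in the hardness of densest subgraph~\cite{Man17}.

\section{Preliminaries}

\subsection{Norms}
For $v,v'\in\R^k$, we write $v\cdot v'$ and $|v|$ for the Euclidean inner product and norm, and $\langle v,v'\rangle=v\cdot v'/k$ and $\|v\|=|v|/\sqrt k$ for their normalized versions. The spectral norm is $\|\cdot\|_{\op}$. The \emph{Gram matrix} of $W\in\R^{k\times\uni}$ is $K_W=W^\top W/k$. The indicator vector of $S\subseteq\uni$ is $\one_S$. We always write $b=\ln|\uni|$, and asymptotic statements refer to $b\to\infty$.

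\subsection{Differential privacy}
Datasets $X,X'\in\uni^n$ are adjacent if they differ in one entry. A mechanism $\mech$ is $(\eps,\delta)$-differentially private, or $(\eps,\delta)$-DP, if $\Pr[\mech(X)\in S]\le e^\eps\Pr[\mech(X')\in S]+\delta$ for all adjacent $X,X'$ and all events $S$. We assume $\eps\in(0,1]$ and $\delta\in(0,1)$.

\subsection{Error and sample complexity}
With $h_X$ the histogram of $X$, define
\[
\err_{\eps,\delta}(W,n)=\inf_{\mech}\max_{X\in\uni^n}\big(\E\|\mech(X)-Wh_X/n\|^2\big)^{1/2},
\]
where the infimum is over $(\eps,\delta)$-DP mechanisms, and let $\scx_{\eps,\delta}(W,\alpha)=\min\{n:\err_{\eps,\delta}(W,n)\le\alpha\}$. The $\ell_p$ error replaces $\|v\|$ by $\|v\|_p=(\frac1k\sum_i|v_i|^p)^{1/p}$.

\subsection{Gap-ETH}
Randomized Gap-ETH~\cite{Din16,MR17b} asserts that there are constants $c,c',c''>0$ with the following property. No bounded-error randomized algorithm running in time $2^{cN}$, given a 3-CNF formula with $N$ variables and at most $c'N$ clauses, distinguishes satisfiable formulas from those in which every assignment violates a $c''$ fraction of the clauses.

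For a graph on $N$ vertices and $\sigma\in\{\pm1\}^N$, let $\cut(\sigma)$ be the fraction of edges cut by $\sigma$. The linear-size gap-preserving reductions of Papadimitriou and Yannakakis give the form that we use.

\begin{lemma}[\cite{PY91}]\label{lm:maxcut}
Under randomized Gap-ETH there are constants $c_0,\gamma\in(0,1)$ and $\Delta\ge1$ such that no bounded-error algorithm solves the following problem in time $O(e^{c_0N})$. Given $t\in[\gamma,1]$ and an $N$-vertex graph with all degrees between $1$ and $\Delta$, distinguish \emph{yes-instances}, with $\max_\sigma\cut(\sigma)\ge t$, from \emph{no-instances}, with $\max_\sigma\cut(\sigma)\le t-\gamma$.
\end{lemma}

\section{Tagged Workloads}\label{sec:tags}

In this section we relate the sample complexity of a tagged workload to the geometry of the workload beneath it. Nothing here uses a complexity assumption. Let $U\in\{\pm1\}^{k_0\times\uni}$ have columns $u_x$.

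\begin{definition}
We say that $U$ has a \emph{$(\lambda,\beta)$-cap} if there are a set $T\subseteq\uni$ with $|T|\ge e^{4\beta}$, a vector $y$ with $\|y\|=1$, and a number $\lambda'\ge\lambda$ such that $\langle y,u_x\rangle=\lambda'$ for all $x\in T$. We say that $U$ is \emph{$(\omega,J_0)$-spread} if, for every $J\ge J_0$, every $J\times J$ principal submatrix of $K_U$ has spectral norm at most $\omega^2J$.
\end{definition}

Choose independent uniform tags $z_x\in\{\pm1\}^D$ for $x\in\uni$. The \emph{tagged workload} $W$ has the $k_0D$ counting queries $W_{(q,l),x}=U_{q,x}z_{x,l}$. Throughout, $b\le D\le b^{O(1)}$.

\subsection{Spread Workloads Are Easy}

The first lemma is the stability-based histogram~\cite{KKMN09,BNS16}, with truncated Laplace noise~\cite{GDGK20}.

\begin{lemma}\label{lm:hist}
Let $W$ be any workload and $J\ge1$ an integer. If $\|W\one_S/J\|\le\alpha$ whenever $|S|\le J$, then $\err_{\eps,\delta}(W,n)\le\alpha$ for all $n\ge 8J\ln(2/\delta)/\eps$.
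\end{lemma}
\begin{proof}
Let $H=1+(2/\eps)\ln(2/\delta)\le(4/\eps)\ln(2/\delta)$. For each $x$, draw $Y_x$ independently from $[-H,H]$ with density proportional to $e^{-\eps|y|/2}$. Set $\hat h_x=\max\{0,h_x+Y_x-H\}$ and output $W\hat h/n$.

Shifting $Y_x$ by one changes its density by a factor of at most $e^{\eps/2}$, except on an end interval of mass at most $e^{-\eps(H-1)/2}=\delta/2$. Adjacent histograms differ by one in at most two coordinates, so the mechanism is $(\eps,\delta)$-DP.

The vector $v=(h-\hat h)/n$ satisfies $0\le v_x\le 2H/n\le1/J$ and $\sum_xv_x\le1$. These constraints define a polytope whose vertices are the vectors $\one_S/J$ with $|S|\le J$. By convexity, $\|Wv\|\le\alpha$.
\end{proof}

\begin{lemma}\label{lm:spread}
Let $U$ be $(\omega,J_0)$-spread, and let $J$ be an integer with $J_0\le J\le|\uni|$. With probability $1-o(1)$ over the tags, every $S$ with $|S|\le J$ satisfies
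\[
\|W\one_S/J\|^2\le \frac2J+\frac{8\omega^2b}{D}.
\]
\end{lemma}
\begin{proof}
Fix $S$, and let $G$ be the corresponding principal submatrix of $K_U$. Then $G\succeq0$, $\mathrm{Tr}\,G\le J$, and $\|G\|_{\op}\le\omega^2J$. We have
\[
\|W\one_S/J\|^2=\frac1{J^2D}\sum_{l=1}^D\xi_l^\top G\xi_l,
\]
where the vectors $\xi_l=(z_{x,l})_{x\in S}$ are independent and uniform in $\{\pm1\}^S$. Let $s=1/(4\omega^2J)$ and let $g$ be a standard Gaussian vector. Using $\cosh u\le e^{u^2/2}$,
\[
\E e^{s\xi_l^\top G\xi_l}=\E e^{\sqrt{2s}\,(G^{1/2}g)\cdot\xi_l}\le\E e^{sg^\top Gg}=\det(I-2sG)^{-1/2}\le e^{2sJ}.
\]
The last step uses $2s\|G\|_{\op}\le1/2$. By Markov's inequality, the sum over $l$ exceeds $2DJ+8\omega^2J^2b$ with probability at most $e^{-2Jb}$. A union bound over the at most $(|\uni|+1)^J\le e^{3Jb/2}$ sets finishes the proof.
\end{proof}

\subsection{Workloads with Caps Are Hard}

We use the fingerprinting method~\cite{BUV14,DSSUV15} with exponential tilts~\cite{KMS22,LT24}. Let $T\subseteq\uni$ have size at least $e^{4\beta}$, where $\beta=\Omega(b)$. Note that $4\beta\le b\le D$. For $\theta\in\R^D$, let $\mu_\theta$ be the distribution on $T$ with $\mu_\theta(x)\propto e^{\theta\cdot z_x}$. Let $m_\theta$ and $\Sigma_\theta$ be the mean and covariance of $z_x$ under $\mu_\theta$. The next lemma says that these behave as they would on the whole cube. It is proved in Appendix~\ref{ap:tilt}.

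\begin{lemma}\label{lm:tilt}
Let $\theta\sim\mathcal N(0,(\beta/D)I)$. With probability $1-o(1)$ over the tags,
\[
\E_\theta[\theta\cdot m_\theta]\ge\beta/2\qquad\text{and}\qquad\E_\theta\|\Sigma_\theta\|_{\op}\le3 .
\]
\end{lemma}

\begin{lemma}\label{lm:cap}
Let $U$ have a $(\lambda,\beta)$-cap with $\lambda>0$ and $\beta=\Omega(b)$. With probability $1-o(1)$ over the tags, the following holds for all $\eps\le1$ and $\delta\le\eps/D$:
\[
\scx_{\eps,\delta}\Big(W,\frac\lambda4\sqrt{\beta/D}\Big)\ge\frac{D}{16\eps\sqrt\beta}.
\]
\end{lemma}
\begin{proof}
Let $T,y,\lambda'$ be the cap, and fix tags satisfying Lemma~\ref{lm:tilt}. Consider an $(\eps,\delta)$-DP mechanism for $W$ on $n$ points with error at most $\frac\lambda4\sqrt{\beta/D}$. View its output as vectors $o_1,\dots,o_D\in\R^{k_0}$. Let $\mech(X)_l$ be $\langle y,o_l\rangle/\lambda'$, clipped to $[-1,1]$. For $X\in T^n$, let $\bar z(X)$ be the average tag. Applied to the true answers, this decoding returns exactly $\bar z(X)$. By Cauchy--Schwarz,
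\begin{equation}\label{eq:tagerr}
\E|\mech(X)-\bar z(X)|^2\le\beta/16\qquad\text{for all }X\in T^n.
\end{equation}

Draw $\theta$ as in Lemma~\ref{lm:tilt}, and then $X\sim\mu_\theta^n$. Write $z^1,\dots,z^n$ for the tags of the entries of $X$, and let $F(\theta)=\E[\mech(X)\mid\theta]$. Differentiating the density of $X$ gives
\[
\operatorname{div}F(\theta)=\sum_{i=1}^n\E[\mech(X)\cdot(z^i-m_\theta)\mid\theta].
\]
Gaussian integration by parts gives $\E[\theta\cdot F(\theta)]=(\beta/D)\,\E\operatorname{div}F(\theta)$. By~\eqref{eq:tagerr} and $\E|\theta|^2=\beta$, we have $\E[\theta\cdot F(\theta)]\ge\E[\theta\cdot m_\theta]-\beta/4\ge\beta/4$. Hence
\begin{equation}\label{eq:score}
\sum_{i=1}^n\E[\mech(X)\cdot(z^i-m_\theta)]\ge D/4 .
\end{equation}

We now bound each term using privacy. Fix $i$, and let $X'$ be $X$ with its $i$th entry resampled from $\mu_\theta$. For $o\in[-1,1]^D$ put
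\[
f(o)=\Big(o-\frac1n\sum_{j\ne i}z^j\Big)\cdot(z^i-m_\theta).
\]
Then $|f|\le4D$. Since $z^i$ is independent of the other tags given $\theta$, the $i$th term of~\eqref{eq:score} equals $\E f(\mech(X))$. Condition on $\theta,X,X'$, apply privacy to the positive and negative parts of $f$, and average. This gives
\[
\E f(\mech(X))\le\E f(\mech(X'))+(e^\eps-1)\,\E|f(\mech(X'))|+8D\delta .
\]
Given $\theta$, the vector $v=\mech(X')-\frac1n\sum_{j\ne i}z^j$ is independent of $z^i$. Therefore $\E f(\mech(X'))=0$, and
\[
\E|f(\mech(X'))|\le\E\big[\|\Sigma_\theta\|_{\op}^{1/2}|v|\big]\le\sqrt3\,(\E|v|^2)^{1/2}\le\sqrt3\Big(\frac{\sqrt\beta}4+\frac{\sqrt D}n\Big).
\]
The last step uses~\eqref{eq:tagerr} and the fact that $v$ differs from $\mech(X')-\bar z(X')$ by one tag divided by $n$. Summing over $i$, and using $e^\eps-1\le2\eps$ and $D\delta\le\eps$, we obtain
\[
D/4\le\eps n(\sqrt\beta+8)+4\sqrt D .
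\]
For large $b$ this implies $n\ge D/(16\eps\sqrt\beta)$, with room to spare. The same conclusion thus holds if the infimum defining $\err$ is not attained.
\end{proof}

\section{Caps Are Hard to Detect}\label{sec:caps}

This section reduces the problem of Lemma~\ref{lm:maxcut} to distinguishing the two kinds of workload from Section~\ref{sec:tags}.

\begin{theorem}\label{thm:caps}
For all constants $a\in(0,1/2]$ and $\eta\in(0,1)$ there are constants $c_1>0$ and $c_2\in(0,\eta]$ and a randomized reduction with the following properties. It maps an $N$-vertex instance of Lemma~\ref{lm:maxcut} to a matrix $U\in\{\pm1\}^{k_0\times\uni}$ and a number $\lambda\in[b^{-\eta},1]$. It runs in time $|\uni|\,\mathrm{poly}(N)$. For large $N$ we have $e^{\Omega(N)}\le|\uni|\le 2e^{a^2N}$ and $k_0\le b^{1+\eta}$. With probability $1-o(1)$:
\begin{enumerate}
\item for a yes-instance, $U$ has a $(\lambda,c_1b)$-cap;
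\item for a no-instance, $U$ is $(\lambda b^{-c_2},b^\eta)$-spread.
\end{enumerate}
\end{theorem}

\subsection{Rounding in an Entropy Ball}

Let $E$ be the edge set, and define
\[
L=\frac1{4|E|}\sum_{ij\in E}(e_i-e_j)(e_i-e_j)^\top,\qquad
\tau=\frac{\gamma a^2}{48\Delta^2},\qquad
B=\frac{1-\tau}{N}I+\tau L .
\]
Then $\sigma^\top L\sigma=\cut(\sigma)$ for $\sigma\in\{\pm1\}^N$. Since $|E|\ge N/2$, both $\|L\|_{\op}$ and $\|B\|_{\op}$ are at most $\Delta/N$. Put
\[
\nu=1-\tau+\tau t,\qquad a_1=a\sqrt{1-\tau\gamma/4},\qquad
\rho_0=a^2(\nu-\tau\gamma/2),\qquad\rho_1=a_1^2\nu .
\]
Uniformly in $t\in[\gamma,1]$, we have $\nu\in[1/2,1]$ and
\begin{equation}\label{eq:gap}
a^2/2\le\rho_0\le a^2,\qquad \rho_1/\rho_0\ge1+\tau\gamma/4 .
\end{equation}

For $u\in[-1,1]$, let $\phi(u)$ be the relative entropy of a sign with mean $u$ with respect to a uniform sign:
\[
\phi(u)=\frac{1+u}2\ln(1+u)+\frac{1-u}2\ln(1-u)=\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)} .
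\]

\begin{lemma}\label{lm:round}
For a no-instance, every $m\in[-1,1]^N$ with $\sum_i\phi(m_i)\le N\phi(a)$ satisfies $m^\top Bm\le\rho_0$.
\end{lemma}
\begin{proof}
Let $\psi(v)=\phi(\sqrt v)$. The power series shows that $\psi''\ge1/6$ on $[0,1)$ and $0<\psi'(a^2)\le1$. Expanding $\psi$ around $a^2$ and summing over coordinates,
\[
0\ge\sum_i\big(\psi(m_i^2)-\psi(a^2)\big)\ge\psi'(a^2)\big(|m|^2-a^2N\big)+\frac1{12}\sum_i(m_i^2-a^2)^2 .
\]
Let $\sigma\in\{\pm1\}^N$ be the sign vector of $m$, and let $u=a|m-a\sigma|/\sqrt N$. Since $(m_i^2-a^2)^2\ge a^2(m_i-a\sigma_i)^2$, we get
\[
|m|^2/N\le a^2-u^2/12 .
\]
In particular $|m+a\sigma|\le2a\sqrt N$, and so
\[
m^\top Lm-a^2\cut(\sigma)=(m-a\sigma)^\top L(m+a\sigma)\le2\Delta u .
\]
Using $\cut(\sigma)\le t-\gamma$ and $\tau\le1/2$, we conclude that
\[
m^\top Bm\le a^2(\nu-\tau\gamma)+2\tau\Delta u-u^2/24\le a^2(\nu-\tau\gamma)+24\tau^2\Delta^2=\rho_0 .\qedhere
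\]
\end{proof}

\subsection{A Random Universe}

Fix constants $a_2\in(a_1,a)$ and $\kappa\in(\phi(a_2),\phi(a))$, and an integer $r\ge2$ with
\[
\ln(r+1)/r<\phi(a)-\kappa .
\]
Note that $\kappa<\phi(a)\le a^2$. Let $|\uni|=\lceil e^{\kappa N}\rceil$, and assign to each $x\in\uni$ an independent uniform point $\zeta_x\in\{\pm1\}^N$.

\begin{lemma}\label{lm:universe}
With probability $1-o(1)$ the following hold.
\begin{enumerate}
\item For a yes-instance, fix $\sigma$ with $\cut(\sigma)\ge t$. At least $e^{\Omega(N)}$ elements $x$ satisfy $\sigma^\top B\zeta_x\ge a_1\sigma^\top B\sigma$.
\item For a no-instance, every set $S\subseteq\uni$ contains $O(|S|^{2-1/r})$ pairs $x,x'$ with $|\zeta_x^\top B\zeta_{x'}|>\rho_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, let $P$ be the product distribution on $\{\pm1\}^N$ with mean $a_2\sigma$. Under $P$, the variable $\sigma^\top B\zeta$ has mean $a_2\sigma^\top B\sigma$ and variance at most $|B\sigma|^2\le\Delta^2/N$. Also $\sigma^\top B\sigma\ge\nu\ge1/2$. So the required inequality has $P$-probability $1-o(1)$.

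The log-likelihood ratio of $P$ to the uniform distribution is a sum of $N$ bounded independent terms, each with $P$-mean $\phi(a_2)$. It is therefore at most $N\phi(a_2)+N^{2/3}$ with $P$-probability $1-o(1)$. It follows that a uniform point satisfies the required inequality with probability at least $e^{-N\phi(a_2)-o(N)}$. Since $\kappa>\phi(a_2)$, the claim follows from a Chernoff bound.

For the second claim, let $m_R=\frac1r\sum_{x\in R}\zeta_x$ for $R\subseteq\uni$ of size $r$. The average of $r$ uniform signs takes $r+1$ values, and takes the value $u$ with probability at most $e^{-r\phi(u)}$. Hence $\E\exp(r\sum_i\phi(m_{R,i}))\le(r+1)^N$. The probability that some $R$ has $\sum_i\phi(m_{R,i})>N\phi(a)$ is thus at most
\[
|\uni|^r(r+1)^Ne^{-rN\phi(a)}=o(1).
\]
Outside this event, Lemma~\ref{lm:round} gives $m_R^\top Bm_R\le\rho_0$ for every $R$. Because $B\succeq0$, we then have $|m_R^\top Bm_{R'}|\le\rho_0$ for all $R,R'$ of size $r$.

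Consequently the graph on $\uni$ that joins $x\ne x'$ when $\zeta_x^\top B\zeta_{x'}>\rho_0$ contains no $K_{r,r}$. Neither does the graph defined by $\zeta_x^\top B\zeta_{x'}<-\rho_0$. By the K\H{o}v\'ari--S\'os--Tur\'an theorem~\cite{KST54}, a $K_{r,r}$-free graph on $J$ vertices has $O_r(J^{2-1/r})$ edges. Apply this to both graphs restricted to $S$. The at most $|S|$ pairs with $x=x'$ are absorbed in the bound.
\end{proof}

\subsection{Amplifying the Gap}

\begin{proof}[Proof of Theorem~\ref{thm:caps}]
Define a random function $f:\{\pm1\}^N\to\{0,\pm1\}$ as follows. With probability $1-\tau$, let $f(\zeta)=\zeta_i$ for a uniform vertex $i$. Otherwise, let $f(\zeta)=(\zeta_i-\zeta_j)/2$ for a uniform edge $ij$. Then $\E f(\zeta)f(\zeta')=\zeta^\top B\zeta'$. Set
\[
d=\Big\lfloor\frac{\eta\ln b}{4r\ln(1/\rho_0)}\Big\rfloor,\qquad
k_0=\lceil8b\rho_0^{-2d}\rceil,\qquad\lambda=\rho_1^{d/2}/3 .
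\]
Then $d=\Theta(\log b)$ and $\rho_0^d\ge b^{-\eta/(4r)}$. Thus $k_0\le b^{1+\eta}$ and $b^{-\eta}\le\lambda\le1$ for large $b$.

For each $q\in[k_0]$ independently, let $F_q$ be a product of $d$ independent copies of $f$. Let $U_{q,x}=F_q(\zeta_x)$ if this is nonzero, and let $U_{q,x}$ be a fresh uniform sign otherwise. We condition on points $\zeta_x$ that satisfy Lemma~\ref{lm:universe}. For $x\ne x'$ we have $\E U_{q,x}U_{q,x'}=(\zeta_x^\top B\zeta_{x'})^d$. By Hoeffding's inequality, an average of $k_0$ independent variables in $[-1,1]$ deviates from its mean by more than $\rho_0^d$ with probability at most $2e^{-4b}$. This is small enough for the union bounds below.

\emph{No-instances.} With probability $1-o(1)$, every off-diagonal entry of $K_U$ is within $\rho_0^d$ of $(\zeta_x^\top B\zeta_{x'})^d$. Take a principal submatrix of size $J\ge b^\eta$. By Lemma~\ref{lm:universe}, all but $O(J^{2-1/r})$ of its entries have magnitude at most $2\rho_0^d$, and the others have magnitude at most $1$. Bounding each part by its Frobenius norm shows that the spectral norm is at most
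\[
2\rho_0^dJ+O(J^{1-1/(2r)})\le3\rho_0^dJ .
\]
Here we used $J^{-1/(2r)}\le b^{-\eta/(2r)}=o(\rho_0^d)$. By~\eqref{eq:gap} and $d=\Theta(\log b)$, there is a constant $c_2\in(0,\eta]$ with $3\rho_0^d\le\lambda^2b^{-2c_2}$ for large $b$.

\emph{Yes-instances.} Let $\sigma$ be as in Lemma~\ref{lm:universe}, let $T_0$ be the set of elements found there, and let $w=\sigma^\top B\sigma\in[\nu,1]$. Define $y'\in\{0,\pm1\}^{k_0}$ by $y'_q=F_q(\sigma)$. With probability $1-o(1)$ and for large $b$,
\[
\|y'\|^2\le w^d+\rho_0^d\le2w^d,\qquad
\langle y',u_x\rangle\ge(a_1w)^d-\rho_0^d\ge(a_1w)^d/2\quad\text{for all }x\in T_0 .
\]
The second inequality in each chain uses $\rho_0\le a_1w/(1+\tau\gamma/4)$, which follows from~\eqref{eq:gap}. Hence $y=y'/\|y'\|$ satisfies
\[
\langle y,u_x\rangle\ge(a_1^2w)^{d/2}/(2\sqrt2)\ge\lambda\qquad\text{for all }x\in T_0.
\]
The inner products $\langle y',u_x\rangle$ take at most $2k_0+1$ values. They are therefore all equal on a subset $T$ of size at least $|T_0|/(2k_0+1)=e^{\Omega(N)}$. Since $b=\Theta(N)$, this is a $(\lambda,c_1b)$-cap for a constant $c_1>0$.
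\end{proof}

\section{Hardness of Approximating the Sample Complexity}

\subsection{The Main Theorem}

We now combine the last two sections. One further step reduces the number of queries.

\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:main}
Assume randomized Gap-ETH. For all constants $C\ge1$, $A\ge0$, and $\eta\in(0,1/4)$ there is $c>0$ such that no bounded-error algorithm solves the following promise problem in time $O(|\uni|^C)$. The input is $W\in\{\pm1\}^{k\times\uni}$ and $\alpha$, where
\[
b^{-A-\eta}\le\alpha\le b^{-A}\qquad\text{and}\qquad b\le k\le b^{1+\eta}\min\{\alpha^{-4},\,b\alpha^{-2}\}.
\]
The task is to distinguish two cases.
\begin{description}
\item[Easy:] $\err_{\eps,\delta}(W,n)\le\alpha b^{-c}$ for all $\eps\le1$, $\delta<1$, and $n\ge b^\eta\ln(2/\delta)/(\eps\alpha^2)$.
\item[Hard:] $\scx_{\eps,\delta}(W,\alpha)\ge b^{1/2-\eta}/(\eps\alpha^2)$ for all $\eps\le1$ and $\delta\le\eps/k$.
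\end{description}
\end{theorem}
\begin{proof}
Choose $a\in(0,1/2]$ with $Ca^2\le c_0/2$. Apply Theorem~\ref{thm:caps} with this $a$ and with $\eta_1=\eta/10$ in place of $\eta$. Set
\[
D=\lceil b^{1+2A}\rceil,\qquad\beta=c_1b,\qquad\omega=\lambda b^{-c_2},\qquad J=\lceil b^{4\eta_1}D/b\rceil,
\]
\[
\alpha=\frac\lambda8\sqrt{\beta/D},\qquad\alpha_0=\omega\sqrt{10b/D}.
\]
We ignore the rounding of real parameters, which affects only constant factors. For large $b$, the number $\alpha$ is in the required range, and
\begin{equation}\label{eq:params}
\Omega(b^{1-2\eta_1})\,\alpha^{-2}\le D\le b\alpha^{-2},\qquad \alpha b^{-c_2}\le\alpha_0\le O(\alpha b^{-c_2}).
\end{equation}
Let $W_1$ be the tagged version of $U$. It has $k_0D\le b^{2+\eta_1}\alpha^{-2}$ queries. Each statement below holds with probability $1-o(1)$.

For a no-instance, we have $J\ge b^{\eta_1}$ and $1/J\le\omega^2b/D$, because $\omega\ge b^{-2\eta_1}$. Lemma~\ref{lm:spread} then gives
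\begin{equation}\label{eq:no}
\|W_1\one_S/J\|\le\alpha_0\qquad\text{whenever }|S|\le J .
\end{equation}
For a yes-instance, Lemma~\ref{lm:cap} and~\eqref{eq:params} give, for all $\eps\le 1$ and $\delta\le\eps/D$,
\begin{equation}\label{eq:yes}
\scx_{\eps,\delta}(W_1,2\alpha)\ge\frac{D}{16\eps\sqrt\beta}\ge\frac{b^{1/2-\eta}}{\eps\alpha^2}.
\end{equation}

Next, form $W_2$ by sampling $\lceil8b\alpha_0^{-4}\rceil\le b^{1+\eta}\alpha^{-4}$ rows of $W_1$ uniformly with replacement. By Hoeffding's inequality, $K_{W_1}$ and $K_{W_2}$ differ by at most $\alpha_0^2$ in every entry. Therefore
\begin{equation}\label{eq:gram}
\big|\,\|W_1v\|^2-\|W_2v\|^2\big|\le\alpha_0^2\Big(\sum_x|v_x|\Big)^2\qquad\text{for all }v\in\R^\uni .
\end{equation}
So~\eqref{eq:no} holds for $W_2$ with $\sqrt2\alpha_0$ in place of $\alpha_0$.

To transfer~\eqref{eq:yes}, take any mechanism for $W_2$. Project its output onto the convex hull of the columns of $W_2$, which does not increase the error. Write the projection as $W_2\hat\mu$ for a distribution $\hat\mu$ on $\uni$, and output $W_1\hat\mu$. By~\eqref{eq:gram},
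\[
\err_{\eps,\delta}(W_1,n)^2\le\err_{\eps,\delta}(W_2,n)^2+4\alpha_0^2 .
\]
Since $\alpha_0=o(\alpha)$, this implies $\scx_{\eps,\delta}(W_2,\alpha)\ge\scx_{\eps,\delta}(W_1,2\alpha)$.

Let $W$ be whichever of $W_1,W_2$ has fewer rows. Both have at least $D\ge b$ rows, so $k$ is in the required range, and $\delta\le\eps/k$ implies $\delta\le\eps/D$. Thus yes-instances are mapped to the Hard case. For no-instances, note that $8J\le b^\eta\alpha^{-2}$ and $\sqrt2\alpha_0\le\alpha b^{-c_2/2}$ for large $b$. By Lemma~\ref{lm:hist}, they are mapped to the Easy case with $c=c_2/2$.

An algorithm running in time $O(|\uni|^C)$ would therefore solve the problem of Lemma~\ref{lm:maxcut} in time $e^{Ca^2N}\mathrm{poly}(N)=O(e^{c_0N})$. Repetition makes up for the $o(1)$ failure probability of the reduction. This is a contradiction.
\end{proof}

\subsection{Applications}

In the instances of Theorem~\ref{thm:main} we have $b\le k\le b^{O(1)}$. Hence $k^{o(1)}=b^{o(1)}$, and $\ln(2/\delta)=b^{o(1)}$ for the values of $\delta$ in the introduction. Any polynomial-time algorithm runs in time $O(|\uni|^C)$ for some $C$, which we fix first.

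\begin{proof}[Proof of Theorem~\ref{thm:informal} and Corollary~\ref{cor:sc}]
Apply Theorem~\ref{thm:main} with $A=0$ and a small parameter $\eta_0$. Then $k\le b^{1+5\eta_0}$, and taking $\eta_0\le\eta/5$ gives Theorem~\ref{thm:informal}.

For the corollary, run the approximation algorithm at accuracy $\alpha b^{-c}$. Its slack is below $b^c$ for large $b$. Its output is thus at least $b^{1/2-\eta_0}/(\eps\alpha^2)$ in the Hard case, and at most $R\,b^{\eta_0+o(1)}/(\eps\alpha^2)$ in the Easy case. If $R\le k^{1/2-\eta}$ and $\eta_0$ is small enough in terms of $\eta$, these ranges are disjoint. The claim about $\log|\uni|$ follows because $b\le k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:err}]
Apply Theorem~\ref{thm:main} with $\eta_0=1/10$ in place of $\eta$, and let
\[
n=\lceil b^{\eta_0}\ln(2/\delta)/(\eps\alpha^2)\rceil .
\]
In the Easy case, $\err_{\eps,\delta}(W,n)\le\alpha b^{-c}$. In the Hard case, $n<\scx_{\eps,\delta}(W,\alpha)$ for large $b$, so the error exceeds $\alpha$. Finally, $n\ge\alpha^{-2}\ge b^{2A}$ and $k\le b^3\alpha^{-2}\le n^{1+3/(2A)}$. Taking $A$ large gives $n\ge k^{1-\eta}$.
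\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lp}]
Take an instance $W$ from the previous proof. By Dvoretzky's theorem for $\ell_p$~\cite{FLM77}, a suitably scaled Gaussian matrix $G$ with $k'=\Theta_p(k^{\max\{1,p/2\}})$ rows satisfies
\[
\|v\|\le\|Gv\|_p\le2\|v\|\qquad\text{for all }v\in\R^k
\]
with probability $1-o(1)$. We may take $k'\ge k$, and we use $\delta=\delta(k')$ throughout.

Multiplying the output of a mechanism for $W$ by $G$ gives a mechanism for $GW$ whose $\ell_p$ error is at most twice as large. Conversely, given an estimate $o$ of $GWh/n$, choose $v$ to minimize $\|Gv-o\|_p$. Then $\|v-Wh/n\|\le2\|o-GWh/n\|_p$. So the two optimal errors agree up to a factor of $2$, and the gap of $b^c=(k')^{\Omega(1)}$ survives.
\end{proof}

\begin{remark}
The reduction also limits \emph{certificates}. A factorization $W=RA$ is a short and easily checked proof of an upper bound on the error. Suppose that some sound proof system, with proofs checkable in polynomial time, always certified an upper bound within $k^{o(1)}$ of $\err_{\eps,\delta}(W,n)$. Our reduction would then give, for every $c'>0$, an Arthur--Merlin protocol running in time $O(e^{c'N})$ for the no-instances of Lemma~\ref{lm:maxcut}. Arthur samples $W$, and Merlin certifies that its error is below $\alpha$. Unless such protocols exist, no family of mechanisms with checkable guarantees is certifiably near-optimal on all workloads, even given unlimited time to choose a member of the family.
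\end{remark}

\appendix
\section{Tilts of Random Tags}\label{ap:tilt}

\begin{proof}[Proof of Lemma~\ref{lm:tilt}]
Fix $\theta$ with $|\theta|^2\le2\beta$, and let $\ell(z)=e^{\theta\cdot z}/\prod_l\cosh\theta_l$. This is the density, relative to the uniform distribution, of the product distribution on $\{\pm1\}^D$ with mean $\tanh\theta$. For uniform $z$,
\[
\E\ell(z)^2=\prod_l(1+\tanh^2\theta_l)\le e^{2\beta}.
\]
Consider the at most $3D^2$ functions $g$ of the form $1$, $z_l$, or $z_lz_{l'}$. Call $\theta$ \emph{good} if, for each of them, $|T|^{-1}\sum_{x\in T}\ell(z_x)g(z_x)$ is within $D^{-2}$ of $\E[\ell(z)g(z)]$. By Chebyshev's inequality, this fails with probability at most $3D^6e^{2\beta}/|T|\le3D^6e^{-2\beta}$ over the tags.

For Gaussian $\theta$, we have $|\theta|^2>2\beta$ with probability $e^{-\Omega(D)}$. Since $\beta=\Omega(b)$ and $b\le D\le b^{O(1)}$, the joint probability that $\theta$ is not good is at most $D^{-4}$ for large $b$. By Markov's inequality, with probability at least $1-1/D$ the tags satisfy $\Pr_\theta[\theta\text{ is not good}]\le D^{-3}$. Fix such tags.

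If $\theta$ is good, every first and second moment of $z_x$ under $\mu_\theta$ is within $3D^{-2}$ of its value under the product distribution. So $|m_\theta-\tanh\theta|\le3D^{-3/2}$. Also, $\Sigma_\theta$ is entrywise within $9D^{-2}$ of a diagonal matrix with entries in $[0,1]$, so $\|\Sigma_\theta\|_{\op}\le2$. For every $\theta$ we have $\|\Sigma_\theta\|_{\op}\le D$ and $|m_\theta-\tanh\theta|\le2\sqrt D$. Hence $\E_\theta\|\Sigma_\theta\|_{\op}\le3$ and $\E_\theta|m_\theta-\tanh\theta|^2=O(D^{-2})$.

Finally, Gaussian integration by parts and $\beta/D\le1/4$ give
\[
\E[\theta\cdot\tanh\theta]=\beta\,\E[1-\tanh^2\theta_1]\ge\beta(1-\beta/D)\ge3\beta/4 .
\]
By Cauchy--Schwarz, $\E[\theta\cdot m_\theta]\ge3\beta/4-O(\sqrt\beta/D)\ge\beta/2$.
\end{proof}

\end{document}
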